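# Uniform Ergodicity Suffices for Polynomial-Time Data-Driven Change Detection in Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Data-driven quickest change detection is studied for hidden Markov models (HMMs) with a finite observation alphabet and an arbitrary hidden state space. Existing guarantees assume that the change alters a marginal distribution of some chosen order. We remove this assumption and keep only uniform ergodicity. Let $s$ be the number of samples needed to tell the two models apart when both are known. For a fixed alphabet and mixing time, we prove that the marginals of order $\mathcal O(\log s)$ always differ by at least $1/\mathrm{poly}(s)$. We deduce that the output law of every such HMM is learnable in polynomial time, with no rank, observability or filter stability condition and no bound on the number of hidden states. This gives a detector with average run length at least $\psi$, worst-case delay $\mathcal O(s\log\psi)+\mathrm{poly}(s)$ and nearly linear running time. Under the false alarm bound that it satisfies, its coefficient of $\log\psi$ is optimal for every pair of models up to a factor $\mathcal O(\log^2 s)$. Examples show that the logarithmic order is sharp and that the results fail for general mixing processes, even one-dependent ones.**

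***Index Terms*—Sequential Change Detection, Hidden Markov Model, Uniform Ergodicity, Identifiability, Polynomial-Time Learning.**

## I. Introduction

Quickest change detection (QCD) asks for an alarm soon after the law of a data stream changes, with few alarms before it does [1], [2]. For dependent data with known laws, including hidden Markov models (HMMs), likelihood ratio procedures are asymptotically optimal [3], [4]. Unknown laws have been treated for observed Markov chains [5], [6], and for general classes when suitable e-processes are available [7].

Zhang, Sun, Herrera and Zou [8], [9] gave a data-driven detector for HMMs whose delay is logarithmic in the average run length (ARL). It compares the monitored stream with a reference stream using the maximum mean discrepancy (MMD) [10]. Their analysis assumes that the hidden chains are uniformly ergodic and that the change alters the law of two consecutive observations. They remark that a higher order weakens the second assumption at a higher computational cost.

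In this paper, we ask which order is needed and what it must cost. A marginal of order $L$ on $A$ letters has $A^L$ entries. A change that is evident from $s$ samples to someone who knows both models might therefore need exponentially many samples, or exponential time, when the models are unknown.

Earlier answers depend on the number $n$ of hidden states or on nondegeneracy. Order $2n-1$ determines the output law, because an increasing chain of subspaces must stop growing [11]. Order $\mathcal O(\log n)$ suffices for generic parameters [12]. Learning general HMMs is as hard as learning noisy parities [13]. Polynomial-time learners use rank conditions [13], [14], sparse well-conditioned transitions [15], or conditional queries [16], [17]. Without such conditions, the Markov approximation of [18] has cost exponential in the inverse accuracy, and the running time of the optimal predictor of [19] has exponent $\mathcal O(n^2+nA)$. None of these results gives a polynomial bound for the models of [8], whose hidden space may be infinite.

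We show that uniform ergodicity alone is enough. Let $h$ bound the mixing times of the hidden chains. Our results are as follows.

1. The marginals of order about $K\log_2 s$ differ by at least $(8s)^{-K}$, where $K=A^{\mathcal O(h)}$ (Theorem 1 and Corollary 1). Both the logarithm and this form of $K$ are necessary.
2. The law of $t$ consecutive observations can be learned to error $\varepsilon$ from one trajectory in time $(t/\varepsilon)^{A^{\mathcal O(h)}}$ (Theorem 3).
3. One detector, which knows only $A$ and $h$, has delay $\mathcal O(s\log\psi)+\mathrm{poly}(s)$ for every pair of models (Theorems 2 and 4). A nearly matching lower bound on the coefficient of $\log\psi$ holds for every pair (Theorem 5).

To our knowledge, these are the first such guarantees that depend on the hidden chain only through its mixing time. The main difficulty is that fast mixing does not make the filter forget quickly, so Markov approximations of logarithmic order can fail. We instead prove an approximate, dimension-free version of the subspace argument of [11].

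Several ingredients are borrowed. Splitting a kernel into a compact part and a small part is classical [20]. Our learner merges states layer by layer, as in [21]. Scoring fresh data with a test fitted to past data is the principle of two-sample testing by betting [22].

## II. Problem Statement

Let $\mathcal X$ be a standard Borel space and $\mathcal A$ an alphabet of $A\ge2$ letters. An HMM is a pair $(P,P')$. Its hidden state moves by $X_t\sim P(X_{t-1},\cdot)$, and it emits $X_t'\sim P'(\cdot|X_t)$ in $\mathcal A$. From an unknown time $\tau$ onward, $(Q,Q')$ is used in place of $(P,P')$. Both pairs are unknown. Continuous observations fit this setting after any finite quantization, and Example 2 shows that the alphabet size must enter Theorem 1.

As in [8], we also observe the output $Y'_t$ of an independently evolving reference HMM $(P,P')$ with hidden state $Y_t$. A stopping time $T$ may use only the two observed streams. Let $\mathcal F_t$ be generated by all hidden and observed variables up to time $t$. Write $\mathbb P_\tau$ for the law with change-point $\tau$, and $\mathbb P_\infty$ for no change. The ARL and the worst-case average detection delay are

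$$\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{esssup}\mathbb E_\tau[(T-\tau)^+|\mathcal F_{\tau-1}].$$

Both are taken in the worst case over the law of $(X_0,Y_0)$. For $\psi\ge 1$ we impose

$$\mathbb P_\infty(T\le t)\le \frac{t}{2\psi}\quad\text{for all }t\ge0. \tag{1}$$

Integrating (1) gives $\mathrm{ARL}(T)\ge\psi$. We use this stronger constraint because the ARL alone can be uninformative for composite classes [23].

Throughout, $\|\mu\|$ is the total mass of $|\mu|$. Thus the total variation (TV) distance between probability laws is $\|\mu-\nu\|/2$. Let $\mathcal H(A,h)$ be the class of HMMs whose hidden chain has an invariant law $\pi_P$ satisfying $\sup_x\mathrm{TV}(P^h(x,\cdot),\pi_P)\le1/4$.

**Assumption 1.** *Both $(P,P')$ and $(Q,Q')$ belong to $\mathcal H(A,h)$ for a known integer $h\ge1$.*

This is the uniform ergodicity assumption of [8]: a bound $R\lambda^t$ implies it whenever $R\lambda^h\le 1/4$. The Dobrushin coefficient of $P^h$ is at most $1/2$, so

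$$\sup_x \mathrm{TV}(P^{jh}(x,\cdot),\pi_P)\le2^{-j}. \tag{2}$$

Consequently, $n$ output segments, each preceded by a gap of length $jh$, are jointly within TV distance $n2^{-j}$ of independent stationary segments. The constant implicit in $A^{\mathcal O(h)}$ is always absolute.

### A. Word Operators and Separation Time

Let $\mathcal M$ be the space of finite signed measures on $\mathcal X$. For a letter $a$ and a word $w=a_1\cdots a_t$, define

$$(\mu M_a)(B)=\int\mu(dx)\int_BP(x,dy)P'(a|y),\qquad M_w=M_{a_1}\cdots M_{a_t}.$$

If $X_0\sim\mu$, then $w$ has probability $(\mu M_w)(\mathcal X)$. For every $\mu\in\mathcal M$,

$$\sum_{|w|=t}\|\mu M_w\|\le\|\mu\|. \tag{3}$$

We write $M^P_w$ and $M_w^Q$ when both models occur. Let $p(w)$ and $q(w)$ be the stationary word probabilities, and $p_t,q_t$ the corresponding laws on $\mathcal A^t$. The *separation time* is

$$s=\min\{t:\mathrm{TV}(p_t,q_t)\ge1/2\}.$$

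By ergodicity, it is finite exactly when the stationary output laws differ. Statements involving $s$ refer to this case.

## III. Higher-Order Marginals

Start the two models from arbitrary laws $\mu$ and $\mu'$, and put

$$f(w)=(\mu M^P_w)(\mathcal X)-(\mu'M^Q_w)(\mathcal X),\qquad \Delta_t=\sum_{|w|=t}|f(w)|.$$

The sequence $\Delta_t$ is nondecreasing. The next theorem shows that close agreement on short words forces agreement on exponentially longer words.

**Theorem 1.** *There is an integer $K=A^{\mathcal O(h)}$, depending only on $A$ and $h$, such that for every integer $m\ge1$,*

$$\Delta_{Km}\le2^{-Km}\quad\Longrightarrow\quad\Delta_t\le3t\,2^{-m}\ \text{ for all }t\ge1.$$

Take stationary initial laws and $m=\lceil\log_24s\rceil$. The conclusion then fails at $t=s$, which gives the following corollary.

**Corollary 1.** *At order $L=K\lceil\log_24s\rceil$, we have $\|p_L-q_L\|>(8s)^{-K}$.*

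For the MMD, consider a product kernel whose one-letter Gram matrix has least eigenvalue $\kappa>0$. The Gaussian kernel of [8] is an example. The squared MMD at order $L$ is at least $(\kappa/A)^L\|p_L-q_L\|^2$, which is again inverse polynomial in $s$.

*Proof of Theorem 1.* Let $\mathcal A^*$ be the set of all words, and give

$$\mathbb V=\mathcal M\oplus\mathcal M\oplus\ell^1(\mathcal A^*)$$

the sum of the three norms. Let $M_a$ act as $M_a^P$ on the first summand and as $M_a^Q$ on the second. On the basis vectors of the third, set $e_uM_a=e_{ua}/(2A)$. Then (3) holds on $\mathbb V$.

Proposition 1 below supplies integers $k,G=A^{\mathcal O(h)}$ with the following property.

$(\star)$ *For every chain of subspaces $W_0\subseteq\dots\subseteq W_k$ of $\mathbb V$, there is $i\in\{1,\dots,k\}$ such that*

$$\sum_{|w|=G}\operatorname{dist}(zM_w,W_{i-1})\le\tfrac14\|z\|$$

*whenever $z\in\mathbb V$ satisfies $zM_w\in W_i$ for all $|w|=G$.*

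Put $K=kG\lceil\log_22A\rceil$ and $L=kGm$.

*Step 1: Reduction to exact agreement.* The hypothesis gives $|f(u)|\le(2A)^{-L}$ for $|u|\le L$. Hence the functional

$$\varphi(\nu,\nu',y)=\nu(\mathcal X)-\nu'(\mathcal X)-\sum_{|u|\le L}(2A)^{|u|}f(u)y_u$$

has norm at most one. Let $z^*=(\mu,\mu',e_\emptyset)$, so that $\|z^*\|=3$. Then $\varphi(z^*M_u)$ equals $0$ for $|u|\le L$ and equals $f(u)$ for $|u|>L$.

*Step 2: A range of contracting levels.* Define

$$V_j=\operatorname{span}\{z^*M_u:|u|\in\{0,G,\dots,jG\}\}.$$

Then $V_jM_w\subseteq V_{j+1}$ for $|w|=G$. Apply $(\star)$ to $W_i=V_{im}$, and put $l=(i-1)m$ for the resulting index. The functional $\varphi$ vanishes on the finite-dimensional space $U=V_{l+m-1}$.

Set $d_0(z)=\|z\|$ and $d_j(z)=\operatorname{dist}(z,V_{l+j-1})$ for $1\le j\le m$. We claim that

$$\sum_{|w|=G}d_j(zM_w)\le\tfrac14d_{j-1}(z),\qquad z\in U,\quad 1\le j\le m. \tag{4}$$

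For $j=1$ this is $(\star)$. For $j\ge2$, take any $z'\in V_{l+j-2}$. Then

$$d_j(zM_w)=d_j((z-z')M_w)\le d_1((z-z')M_w).$$

Apply the case $j=1$ to $z-z'\in U$ and minimize over $z'$.

*Step 3: A trajectory that stays in $U$.* Set $z_\emptyset=z^*$. Given $z_u$ and $|w|=G$, let $z_{uw}$ be a point of $U$ nearest to $z_uM_w$. Define

$$b_n(j)=\sum_{|u|=nG}d_j(z_u),\qquad \epsilon_{n+1}=\sum_{|u|=nG}\sum_{|w|=G}d_m(z_uM_w),$$

and $E_n=\epsilon_1+\dots+\epsilon_n$. Since $\|z_{uw}-z_uM_w\|=d_m(z_uM_w)$, inequality (3) gives

$$\sum_{|u|=nG}\|z^*M_u-z_u\|\le E_n,\qquad b_n(0)\le3+E_n. \tag{5}$$

For $1\le j\le m$ we have $d_m\le d_j$, and therefore $d_j(z_{uw})\le2d_j(z_uM_w)$. By (4), $b_{n+1}(j)\le b_n(j-1)/2$. Also $b_0(j)=0$ for $j\ge1$. Iteration gives $b_n(m-1)\le2^{1-m}(3+E_n)$. Using (4) once more,

$$\epsilon_{n+1}\le2^{-m-1}(3+E_n).$$

Thus $E_n\le3\big((1+2^{-m-1})^n-1\big)\le3n2^{-m}$ for $n\le2^m$.

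If $t\le2^m$ and $tG>L$, then Step 1 and (5) yield

$$\Delta_t\le\Delta_{tG}=\sum_{|u|=tG}|\varphi(z^*M_u-z_u)|\le3t2^{-m}.$$

If $tG\le L$, the claim follows directly from the hypothesis. If $t>2^m$, it follows from $\Delta_t\le2$. ∎

It remains to prove $(\star)$. We first show that, after a given word, the law of the hidden state has few possibilities, however large $\mathcal X$ is. Put $g=10h$.

**Lemma 1.** *There is $N$, depending only on $A$ and $h$, with $\log N=A^{\mathcal O(h)}$ and the following property. For every HMM in $\mathcal H(A,h)$ and every $r\ge1$, there are sets $\mathcal C_w\subset\mathcal M$, $|w|=gr$, each of at most $N^r$ points, such that*

$$\sum_{|w|=gr}\operatorname{dist}(\mu M_w,\mathcal C_w)\le2^{-r}\quad\text{whenever }\|\mu\|\le1.$$

*Proof.* Write $\pi=\pi_P$. For $|u|=5h$, let $m_u(x,y)$ be a jointly measurable density of the part of $\delta_xM_u$ that is absolutely continuous with respect to $\pi$. Define

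$$k_u=\frac{m_u}{\max\{1,\sum_{|v|=5h}m_v\}},\qquad K_u(x,dy)=k_u(x,y)\pi(dy).$$

Then $0\le K_u\le M_u$ and $k_u\le1$. By (2), $\sum_uK_u(x,\mathcal X)\ge31/32$. Hence

$$\sum_{|u|=|v|=5h}\|\mu(M_{uv}-K_uK_v)\|\le\|\mu\|/16.$$

The measure $\mu K_u$ has a density $f_u$ with $|f_u|\le\|\mu\|$. Acting on densities in $L^2(\pi)$, each $K_v$ has Hilbert–Schmidt norm at most one. Put $\rho=(32A^g)^2$. There is then an orthogonal projection $\Pi_v$ of rank at most $\rho$ such that $K_v$ has norm at most $\rho^{-1/2}$ on the kernel of $\Pi_v$. It follows that

$$\sum_{|w|=g}\|\mu M_w\|\le\tfrac3{32}\|\mu\|+A^g[\mu],\qquad[\mu]=\max_{u,v}\|\Pi_vf_u\|_{L^2(\pi)}.$$

The seminorm $[\cdot]$ is bounded by $\|\cdot\|$ and factors through a space of dimension at most $A^g\rho$. By the volume bound, the unit ball of $\mathcal M$ contains a $1/(16A^g)$-net $\mathcal N$ for this seminorm with at most $(33A^g)^{A^g\rho}$ points. Thus each $\mu$ in the unit ball has some $\nu\in\mathcal N$ with

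$$\sum_{|u|=g}\|(\mu-\nu)M_u\|\le\tfrac3{16}+\tfrac1{16}=\tfrac14. \tag{6}$$

Set $N=A^g(33A^g)^{A^g\rho}$. We construct, for $|w|=gj$, measures $\zeta_w$ and numbers $\beta_w>0$ such that

$$\|\mu M_w-\zeta_w\|\le \beta_w,\qquad\sum_{|w|=gj}\beta_w\le2^{-j}.$$

Start with $(\zeta_\emptyset,\beta_\emptyset)=(0,1)$. Given $w$, choose $\nu$ by applying (6) to $(\mu M_w-\zeta_w)/\beta_w$. For $|u|=g$, put

$$\zeta_{wu}=(\zeta_w+\beta_w\nu)M_u,\qquad \beta_{wu}=\frac{i\,\beta_w}{4A^g},$$

where $i$ is the least positive integer for which $\|\mu M_{wu}-\zeta_{wu}\|\le\beta_{wu}$. By (6), $i\le A^g$ and $\sum_u\beta_{wu}\le\beta_w/2$.

The new pair is determined by the old pair, the word $u$, and the choices $\nu$ and $i$. For fixed $w$ of length $gr$, the measure $\zeta_w$ therefore takes at most $N^r$ values as $\mu$ varies. Let $\mathcal C_w$ consist of these values. ∎

**Proposition 1.** *Property $(\star)$ holds with integers $k,G=A^{\mathcal O(h)}$ depending only on $A$ and $h$.*

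*Proof.* Let $\alpha=1/(64A^{5h})$. Choose $k$ and $r=\lceil\log_2(97k/\alpha)\rceil$ so that

$$\alpha k>1+2r\log_2N. \tag{7}$$

This is possible with $k=A^{\mathcal O(h)}$. Put $G=gr$.

Suppose $(\star)$ fails for some chain. Then there are unit vectors $z_1,\dots,z_k$ with $z_iM_w\in W_i$ for all $|w|=G$, and

$$\sum_{|w|=G}D_i(w)>\tfrac14,\qquad D_i(w)=\operatorname{dist}(z_iM_w,W_{i-1}).$$

We will find one word that keeps too many sums of these vectors apart.

Write $w=uw'$ with $|u|=5h$, and define a probability law on $\mathcal A^G$ by

$$\nu(w)=\frac{p(w')+q(w')}{2A^{5h}}.$$

For a positive measure $\mu$ of mass at most one, (2) gives

$$\sum_{u,w'}\big(\|\mu M^P_{uw'}\|-p(w')\big)^+\le\sum_{w'}\big(\|\mu P^{5h}M^P_{w'}\|-p(w')\big)^+\le\frac{\|\mu\|}{32}.$$

The same holds for $Q$. On the third summand of $\mathbb V$, the sum in (3) with $t=G$ contracts by $2^{-G}\le1/32$. Applying these bounds to the absolute values of the components of $z_i$, we obtain

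$$\sum_w\big(D_i(w)-2A^{5h}\nu(w)\big)^+\le\tfrac1{32}.$$

Let $I(w)=\{i:D_i(w)>\nu(w)/8\}$. For each $i$,

$$\tfrac14<\tfrac18+2A^{5h}\,\nu\{w:i\in I(w)\}+\tfrac1{32}.$$

Hence $\mathbb E_\nu|I(w)|\ge2\alpha k$, and so

$$\nu\{w:|I(w)|\ge\alpha k\}\ge\alpha. \tag{8}$$

For $\sigma\in\{0,1\}^k$, let $z_\sigma=\sum_i\sigma_iz_i$, which has norm at most $k$. Let $\mathcal D_w=k\mathcal C_w^P\times k\mathcal C_w^Q\times\{0\}$, a set of at most $N^{2r}$ points. Lemma 1 gives

$$\sum_w\operatorname{dist}(z_\sigma M_w,\mathcal D_w)\le3k2^{-r}.$$

Let $e(w)$ be the average of this distance over $\sigma$. Then

$$\nu\{w:e(w)>\nu(w)/32\}\le96k2^{-r}<\alpha.$$

By (8), some word $w$ has $\nu(w)>0$, $|I(w)|\ge\alpha k$ and $e(w)\le\nu(w)/32$.

For this word, at least half of all $\sigma$ satisfy $\operatorname{dist}(z_\sigma M_w,\mathcal D_w)\le\nu(w)/16$. Among them we can find $2^{|I(w)|-1}$ that agree outside $I(w)$. Take two of these, $\sigma\ne\sigma'$, and let $i\in I(w)$ be the largest index at which they differ. All terms of lower index lie in $W_{i-1}$, so

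$$\|(z_\sigma-z_{\sigma'})M_w\|\ge D_i(w)>\nu(w)/8.$$

Their nearest points in $\mathcal D_w$ are therefore distinct. This gives $2^{\alpha k-1}\le N^{2r}$, contradicting (7). ∎

## IV. Main Results

Corollary 1 makes every change visible, but a test of order $L$ would multiply $\log\psi$ by a large power of $s$. To bring this coefficient down to $\mathcal O(s)$, we learn the laws of long words. Theorem 3 below provides a polynomial-time learner for this purpose.

The detector runs one CuSum statistic at each scale $j=1,2,\dots$. At scale $j$, time is divided into *blocks* of length $\ell_j=5h+2^j$, and blocks are grouped into *epochs* of $n_j$ blocks. Choose $n_j=(2^j)^{A^{\mathcal O(h)}}$ so that $n_j\ell_j$ exceeds both the sample size and the running time of the learner for $t=2^j$ and $\varepsilon=1/16$.

At the end of each epoch, learn $\hat p$ from that epoch of $Y'$ and $\hat q$ from that epoch of $X'$. During the next epoch, use the set

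$$B=\{w\in\mathcal A^{2^j}:\hat q(w)>\hat p(w)\}.$$

For each block, let $w_X$ and $w_Y$ be its last $2^j$ letters in the two streams. Its score is

$$S=\tfrac14\Big(\mathbf 1\{w_X\in B\}-\mathbf 1\{w_Y\in B\}-\tfrac3{16}\Big).$$

Starting from zero, update $\Gamma_j\leftarrow\max\{0,\Gamma_j+S\}$ after each scored block. With $c=\log(2\psi)$, the stopping time is

$$T(c)=\inf\{t:\Gamma_j>c\text{ at time }t\text{ for some }j\}. \tag{9}$$

At most $\log_2t$ scales have finished an epoch by time $t$. Each uses $\mathcal O(t)$ operations, including learning. The total cost is thus $\mathcal O(t\log t)$, counting arithmetic and table look-ups at unit cost.

**Theorem 2.** *For every pair of models with separation time $s$, the stopping time (9) satisfies*

$$\mathrm{WADD}(T(c))\le32(2s+5h)\log(2\psi)+(2s)^{A^{\mathcal O(h)}}.$$

*Proof.* Take the least $j\ge1$ with $2^j\ge s$, so that $2^j\le2s$. Condition on $\mathcal F_{\tau-1}$. Number the epochs at this scale so that epoch $0$ is the first to begin at or after $\tau$. Let $\mathcal G_e$ be the full history at the end of epoch $e$.

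For $e\ge1$, the set $B$ used in epoch $e$ is learned entirely after the change. It satisfies

$$q(B)-p(B)\ge\mathrm{TV}(p_{2^j},q_{2^j})-\|\hat p-p_{2^j}\|-\|\hat q-q_{2^j}\|.$$

By Theorem 3, $\mathbb E[q(B)-p(B)|\mathcal G_{e-2}]\ge3/8$. Given the history at the start of a block, each scored word is within TV distance $1/32$ of its stationary law. Therefore the total score $U_e$ of epoch $e$ obeys

$$\mathbb E[U_e|\mathcal G_{e-2}]\ge\frac{n_j}4\Big(\frac38-\frac1{16}-\frac3{16}\Big)=\frac{n_j}{32},\qquad U_e\le\frac{n_j}4.$$

Let $\sigma$ be the first $e\ge1$ with $U_1+\dots+U_e>c$, and let $\sigma'=\min\{\sigma,M\}$ for an integer $M\ge1$. Since $\{e\le\sigma'+1\}\in\mathcal G_{e-2}$,

$$\frac{n_j}{32}\mathbb E[\sigma'+1]\le\mathbb E\sum_{e=1}^{\sigma'+1}U_e\le c+\frac{n_j}2.$$

Letting $M\to\infty$ gives $\mathbb E\sigma\le32c/n_j+15$. The alarm sounds by the end of epoch $\sigma$, so $(T(c)-\tau)^+\le(\sigma+2)n_j\ell_j$. The expected delay is thus at most $32c\ell_j+17n_j\ell_j$. ∎

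We now construct the learner. Theorem 1 lets it compare histories through their short futures, and Lemma 1 limits the number of histories it must keep.

**Theorem 3.** *There is an algorithm that, given $A,h,t$ and $\varepsilon\in(0,1/2]$, uses at most $(t/\varepsilon)^{A^{\mathcal O(h)}}$ operations and consecutive observations of an HMM in $\mathcal H(A,h)$. For any initial state, it outputs a law $\hat p$ on $\mathcal A^t$ with*

$$\mathbb E\|\hat p-p_t\|\le\varepsilon.$$

*The output is an automaton that evaluates $\hat p(w)$ with $\mathcal O(1)$ operations per letter.*

*Proof.* Choose

$$\eta=\frac\varepsilon{40t},\quad m=\lceil\log_2(3t/\eta)\rceil,\quad L=Km,\quad\gamma=\eta2^{-L},\quad r=\lceil\log_2(1/\gamma)\rceil,$$

$$b=gr,\quad J=\lceil t/b\rceil,\quad N_1=\lceil A^bN^r/\gamma\rceil,\quad N_0=\lceil4N_1A^{b+L}/\gamma^2\rceil.$$

Cut the trajectory into $J(N_0+N_1)$ segments of length $Jb+L$, each preceded by a gap of length $h\lceil\log_2(J(N_0+N_1)/\eta)\rceil$. By (2), we may treat these segments as independent and stationary, at a cost of $2\eta$ in the expected error.

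*Construction.* Write a segment as blocks $W_1,W_2,\dots$ of length $b$. We define automaton states $Z_i$, each a function of $W_1,\dots,W_i$ with at most $N_1$ values. Let $Z_0$ be constant. Given $Z_{i-1}$, put $\Xi_i=(Z_{i-1},W_i)$ and proceed as follows.

1. From $N_0$ fresh segments, compute the empirical law $\hat T_i(\cdot|z)$ of $W_i$ given $Z_{i-1}=z$. Also compute the empirical law $\hat F_\xi$ of the next $L$ letters given $\Xi_i=\xi$. Use the uniform law for unseen values.
2. Read the values $\xi_1,\dots,\xi_{N_1}$ of $\Xi_i$ on $N_1$ further segments.
3. Let $Z_i$ be the least index $l$ minimizing $\|\hat F_{\Xi_i}-\hat F_{\xi_l}\|$.

Let $\hat p$ be the law of the first $t$ letters under $\prod_{i\le J}\hat T_i(W_i|Z_{i-1})$. Storing the tables as letter-by-letter conditional probabilities gives the evaluation cost. The sample size and running time are polynomial in $J$ and $N_0$, and $\log N_0\le A^{\mathcal O(h)}\log(t/\varepsilon)$.

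*Error in one layer.* Expectations below are over the training data and an independent stationary segment. Let $T_i$ and $F_\xi$ be the true conditional laws. The mean $\ell^1$ error of a conditional law is at most twice the $\ell^1$ error of the joint law. The empirical joint law has expected error at most $(N_1A^{b+L}/N_0)^{1/2}\le\gamma/2$. Hence

$$\mathbb E\|\hat F_{\Xi_i}-F_{\Xi_i}\|\le\gamma,\qquad\mathbb E\|\hat T_i(\cdot|Z_{i-1})-T_i(\cdot|Z_{i-1})\|\le\gamma. \tag{10}$$

Let $\mu_z$ be the law of $X_{(i-1)b}$ given $Z_{i-1}=z$. Given $\Xi_i=(z,w)$, the state $X_{ib}$ has law $\mu_zM_w/\|\mu_zM_w\|$. Apply Lemma 1 to each $\mu_z$ and normalize the points of $\mathcal C_w$, using

$$\Big\|\frac{\mu}{\|\mu\|}-\frac{\zeta}{\|\zeta\|}\Big\|\le\frac{2\|\mu-\zeta\|}{\|\mu\|},$$

with $\zeta/\|\zeta\|=0$ if $\zeta=0$. By (3), passing to the next $L$ letters is a contraction. We obtain a fixed set $\mathcal S$ of at most $A^bN^r$ vectors with $\mathbb E\operatorname{dist}(F_{\Xi_i},\mathcal S)\le2\gamma$. By (10), $\mathbb E\operatorname{dist}(\hat F_{\Xi_i},\mathcal S)\le3\gamma$.

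Partition the values $\xi$ into cells according to the point of $\mathcal S$ nearest to $\hat F_\xi$. The probability that no $\xi_l$ falls in the cell of $\Xi_i$ is at most $|\mathcal S|/N_1\le\gamma$. Otherwise, given the cell, the first such $\xi_l$ has the same law as $\Xi_i$. Therefore

$$\mathbb E\|\hat F_{\Xi_i}-\hat F_{\xi_{Z_i}}\|\le6\gamma+2\gamma,\qquad\mathbb E\|F_{\Xi_i}-\hat F_{\xi_{Z_i}}\|\le9\gamma.$$

Let $\Xi_i'$ be a conditionally independent copy of $\Xi_i$ given $Z_i$ and the training data. Then $\mathbb E\|F_{\Xi_i}-F_{\Xi_i'}\|\le18\gamma$. Except with probability $18\eta$, this distance is at most $2^{-Km}$. In that case Theorem 1, applied to one model with two initial laws, shows that the laws of the next $t$ letters differ by at most $\eta$. By convexity,

$$\mathbb E\big\|\operatorname{Law}(\text{next }t\text{ letters}\,|\,\Xi_i)-\operatorname{Law}(\text{next }t\text{ letters}\,|\,Z_i)\big\|\le37\eta. \tag{11}$$

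*Total error.* Define a law $H_i$ on $J$ blocks as follows. Generate the first $i$ blocks with the true tables $T_1,\dots,T_i$. Generate the rest from their true conditional law given $Z_i$. Then $H_0=p_{Jb}$, and by induction $\Xi_i$ has its true law under $H_i$.

The laws $H_{i-1}$ and $H_i$ agree on the first $i$ blocks. They continue conditionally on $\Xi_i$ and on $Z_i$, respectively, for $(J-i)b\le t$ letters. By (11), $\mathbb E\|H_{i-1}-H_i\|\le37\eta$.

Finally, replace $T_J,\dots,T_1$ in $H_J$ by their estimates, in that order. By (10), each replacement costs at most $\gamma\le\eta$. The total error is at most $38J\eta+2\eta\le\varepsilon$. ∎

The false alarm guarantee holds whether or not the learner is accurate.

**Theorem 4.** *For every pre-change model in $\mathcal H(A,h)$, the stopping time (9) satisfies (1). In particular, $\mathrm{ARL}(T(c))\ge\psi$.*

*Proof.* Given the history at the start of a block, $B$ is fixed. By (2), the difference of the two indicators has conditional mean at most $1/16$. It lies in $[-1,1]$, so Hoeffding's lemma gives

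$$\mathbb E_\infty[e^S|\text{history}]\le\exp\big(\tfrac1{64}+\tfrac1{32}-\tfrac3{64}\big)=1.$$

By Ville's inequality, the sums of scores starting from a given block ever exceed $c$ with probability at most $e^{-c}$. At most $\sum_{j\ge1}t2^{-j}=t$ blocks are complete by time $t$. A union bound gives $\mathbb P_\infty(T(c)\le t)\le te^{-c}$. ∎

We next show that $s$ is the right benchmark for each individual pair. The bound applies even to rules with unlimited computation that are designed for that pair.

**Theorem 5.** *There is $c_0>0$, depending only on $A$ and $h$, with the following property. If $T_\psi$ satisfies (1) for every pre-change model in $\mathcal H(A,h)$, then for every pair with separation time $s$,*

$$\liminf_{\psi\to\infty}\frac{\mathrm{WADD}(T_\psi)}{\log\psi}\ge\frac{c_0\,s}{\log^2(2s)}.$$

*Proof.* Here $C$ denotes constants depending only on $A$ and $h$. Put $\theta=1/(2s)$. Consider the HMM with transition kernel $(1-\theta)P+\theta\pi_P$ and emission law $(1-\theta)P'+\theta/A$. It belongs to $\mathcal H(A,h)$. Its stationary word probabilities $\rho$ satisfy

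$$\rho(uv)\ge\theta\rho(u)\rho(v),\qquad\rho(a)\ge\theta/A,\qquad\rho(w)\ge p(w)/4\ \text{ for }|w|\le s. \tag{12}$$

We will prove that

$$\mathrm{KL}(q_t\|\rho_t)+\mathrm{KL}(p_t\|\rho_t)\le C(1+t/s)\log^2(2s). \tag{13}$$

*Step 1.* For words $u,v$ of fixed lengths, let $\iota=\log\frac{q(uv)}{q(u)q(v)}$, with $uv$ drawn from $q$. Let $v''$ be $v$ with its first $jh$ letters removed, possibly leaving the empty word. By (2), the conditional probability of $v''$ given $u$ exceeds $2q(v'')$ with probability at most $2^{1-j}$. Also $q(v'')>2^jA^{jh}q(v)$ with probability at most $2^{-j}$. Hence

$$\Pr\{\iota>\log(2^{j+1}A^{jh})\}\le3\cdot2^{-j}.$$

It follows that $\mathbb E\iota^+\le C$. Moreover, $\mathbb E[\iota^+\mathbf 1_E]\le C\beta\log(2s)$ whenever $\Pr(E)\le\beta$ and $\beta\ge\theta$.

*Step 2.* Let $B_m=\{w\in\mathcal A^m:q(w)>16p(w)\}$. If $q(B_m)>0$, put $n=\lceil2/q(B_m)\rceil\le3/q(B_m)$. Examine $n$ words of length $m$ separated by gaps of length $h\lceil\log_216n\rceil$. The probability that one of them lies in $B_m$ is at least $1-e^{-2}-1/16$ under $q$, and at most $3/16$ under $p$. These differ by more than $1/2$, so $s\le n(m+h\lceil\log_216n\rceil)$. Considering $n\ge s$ and $n<s$ separately gives

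$$q(B_m)\le\beta_m:=\frac{3(m+h\lceil\log_216s\rceil)}s.$$

*Step 3.* Let $\Lambda(w)=\big(\log\frac{q(w)}{64\rho(w)}\big)^+$. For $|w|=m\le s$, this vanishes outside $B_m$ by (12). If $w=uv$ is split into equal halves, (12) also gives

$$\Lambda(w)\le\Lambda(u)+\Lambda(v)+\mathbf 1_{B_m}(w)\big(\iota^++\log(128s)\big).$$

For a single letter, $\Lambda\le\mathbf 1_{B_1}\log(2sA)$. Let $M$ be the largest power of two not exceeding $s$. Iterating and using Steps 1 and 2,

$$\mathrm{KL}(q_M\|\rho_M)\le\log64+C\log(2s)\sum_{m=1,2,4,\dots,M}\frac Mm\beta_m\le C\log^2(2s).$$

Appending $M$ letters increases the divergence by at most $\mathrm{KL}(q_M\|\rho_M)+\log(2s)+C$. This proves the bound for $q$ in (13). The bound for $p$ follows in the same way, with every $B_m$ empty.

*Step 4.* We may assume that the delay is finite. Put $t=\lceil2\,\mathrm{WADD}(T_\psi)\rceil+2$. Take $\tau=1$ and independent initial states with laws $\pi_Q$ and $\pi_P$. The observations up to time $t$ have law $q_t\otimes p_t$, and $T_\psi\le t$ has probability at least $1/2$. Under $\rho_t\otimes\rho_t$, that event has probability at most $t/(2\psi)$. Data processing and (13) give

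$$\tfrac12\log(2\psi/t)-\log2\le C(1+t/s)\log^2(2s).$$

Letting $\psi\to\infty$ completes the proof. ∎

## V. Examples

In this section, we show that the form of Theorem 1 is sharp and that the hidden Markov structure is needed.

**Example 1 (logarithmic order is necessary).** At each step, emit a reset symbol with probability $3/4$, and otherwise emit a bit. Under $P$, the bits are fair and independent. Under $Q$, the $L$-th bit after a reset is instead the parity of the preceding $L-1$ bits. The hidden state stores the current run of bits. Both models have $h=1$, and $p_{L-1}=q_{L-1}$.

A reset followed by $L$ bits of odd parity has probability $\frac38 4^{-L}$ under $p$ and zero under $q$. Examining $2\cdot4^L$ disjoint windows gives $s\le2(L+1)4^L$. Thus order $(\frac12-o(1))\log_2s$ can be necessary.

**Example 2 ($K=A^{\Omega(h)}$ is necessary).** This example uses phase shifts that preserve low moments, as in multi-reference alignment [24]. Let $n=D^d\ge3$. The alphabet consists of $D$ digits and two signs, and the hidden state includes a register $x\in\mathbb Z_n$. The chain alternates between two phases.

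- The digit phase has steps $i=0,\dots,d-1$. At step $i$, it emits a uniform digit $y$ and adds $yD^i$ to $x$.
- The sign phase has a positive geometric length with mean $d+1$. It emits independent signs with mean $\delta\cos(2\pi x/n+\phi)$.

The two models use $\phi=0$ and $\phi=\pi/n$. A complete digit phase makes $x$ uniform. From any state, with probability bounded below by an absolute constant, the chain completes such a phase and is in the sign phase at time $4d+1$. Hence $h=\mathcal O(d)$.

Given the phases and digits in a window, the register is a uniform $x_0$ plus known offsets. A product of fewer than $n$ of the cosines, averaged over $x_0$, does not depend on $\phi$. Expanding the probabilities of the sign patterns therefore gives $p_L=q_L$ for $L<n$, and

$$\|p_L-q_L\|\le2\sum_{j\ge n}\binom Lj\delta^j\le(L\delta)^n\qquad\text{if }L\delta\le1. \tag{14}$$

Now take the first sign $\xi$ after each complete digit phase, together with its offset $a$. Given $x_0$, the variables $\xi e^{-2\pi\mathrm ia/n}$ are i.i.d. with mean $\frac\delta2e^{\mathrm i(2\pi x_0/n+\phi)}$. The possible means under the two models are at least $\delta/n$ apart. Chebyshev's inequality gives $s=\mathcal O(dn^2/\delta^2)$.

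Letting $\delta\to0$ and comparing (14) with Corollary 1 forces $K\ge n/2=D^d/2$. Thus the best constant in Theorem 1 is $A^{\Theta(h)}$ for $A\ge4$ and $h$ above an absolute constant. Taking $d=1$ shows that no bound independent of the alphabet is possible.

For $L=\mathcal O(\log s)$, the order-$L$ Markov approximations of the two processes differ over $s$ steps by $\mathcal O(s\|p_{L+1}-q_{L+1}\|)=o(1)$. They cannot both be accurate, so Markov approximation of logarithmic order cannot replace the learner of Theorem 3.

**Example 3 (mixing of the observations is not enough).** This construction is in the spirit of [25], [26]. Let the letters be $(\xi_i,\zeta_i)\in\{\pm1\}^2$, and fix $F:\{\pm1\}^L\to\{\pm1\}$ with $L\ge2$. For an interval $I$ of length $L$, put

$$y_I=\frac{F(\zeta_I)}{4L}\prod_{i\in I}\xi_i.$$

Give each word of length $t$ the probability $4^{-t}R_t$, where $R_t$ is the sum of $\prod_Iy_I$ over all families of disjoint such intervals in $[1,t]$, including the empty family.

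The recursion $R_t=R_{t-1}+y_{[t-L+1,t]}R_{t-L}$ gives $|R_t/R_{t-1}-1|\le1/(2L)$ by induction, so $R_t>0$. Averaging over $\xi_i$ removes exactly the families that cover $i$. These probabilities therefore define a stationary one-dependent process.

All its marginals of order below $L$ are uniform. Since the sign $4Ly_I$ has mean $1/(4L)$, its separation time from the uniform i.i.d. process is $s=\mathcal O(L^3)$. The order needed is thus $\Omega(s^{1/3})$.

Now choose $F$ uniformly at random. We have $\mathbb E_FR_t=1$ unless two disjoint windows of $\zeta$ coincide. The mixture over $F$ is therefore within TV distance $t^22^{-L}$ of the uniform law. Any rule satisfying (1) for the uniform process has, for some $F$,

$$\mathbb P_1(T\le t)\le\frac t{2\psi}+t^22^{-L}.$$

Its expected stopping time is then $\Omega(\min\{\psi,2^{L/2}\})$. Hence no analogue of Theorem 2 holds for one-dependent processes.

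## VI. Conclusion

For HMMs on a finite alphabet, uniform ergodicity makes every change in the stationary output law visible at logarithmic order. This yields polynomial-time learning and a data-driven detector with delay $\mathcal O(s\log\psi)+\mathrm{poly}(s)$, whatever the hidden state space.

The degree of the polynomial is large, and we make no claim about practical sample sizes. Example 2 shows that the exponent $A^{\mathcal O(h)}$ is necessary in Theorem 1, but it does not show this for every learner or detector. That question remains open, as does the factor $\log^2(2s)$ between Theorems 2 and 5.
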